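# The Critical Momentum of Bregman Gradient Policy Optimization in the Fisher Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when momentum preserves the global convergence of natural policy gradient (NPG). The method we study is Bregman gradient policy optimization (BGPO) with the Fisher mirror map. It averages policy gradients with weights $c\eta_k$, applies the pseudoinverse Fisher matrix, and takes a step of size $\lambda\eta_k$. Consider tabular softmax policies, exact gradients, values in $[0,1]$ and vanishing step sizes. We prove that the method converges to the optimal value on every Markov decision process (MDP) of horizon $H\ge2$ if and only if $c/\lambda\ge\Lambda_H$, where $\Lambda_1=1$ and $\Lambda_{n+1}=\Lambda_n+2+1/\Lambda_n$. In particular, no choice of $c$ and $\lambda$ is safe for all discounted MDPs. The convergence rate has a second critical scale: for $c\ge8\lambda H$, the worst-case cumulative error grows like $\exp(\Theta(\lambda H^2/c))$. The failure persists with large mini-batches, and with damping $\nu$ it lasts for at least $\exp(\nu^{-1+o(1)})$ iterations.

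## 1 Introduction

Natural policy gradient (Kakade, 2001) has an unusually strong guarantee. With tabular softmax policies and exact gradients, it converges to the optimal value for every constant step size. Its rate depends neither on the number of states nor on how rarely they are visited (Agarwal et al., 2021). The reason is a cancellation: the policy gradient carries a visitation probability, and the inverse Fisher matrix removes it.

Huang, Gao and Huang (2022) introduced BGPO, which combines a moving average of policy gradients with a mirror map that may change at every iteration. They observe that the Fisher mirror map, used with a pseudoinverse, gives NPG with momentum. Their convergence theorem requires $\nu$-strongly convex mirror maps and $c\ge8L\lambda/\nu$, where $L$ is the smoothness constant. The softmax Fisher matrix is singular, and its nonzero eigenvalues vanish as the policy becomes deterministic. So the theorem does not cover this example for any finite $c$.

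The cancellation also breaks, because BGPO divides *old* gradients by *current* visitation probabilities. This leads to the following question.

> *Does the momentum NPG method produced by BGPO keep the global convergence of NPG, and what replaces the condition $c\ge8L\lambda/\nu$ when $\nu=0$?*

The answer depends only on the horizon. Define

$$\Lambda_1=1,\qquad \Lambda_{n+1}=\Lambda_n+2+\frac1{\Lambda_n},\qquad\text{so that}\quad\Lambda_2=4,\quad\Lambda_3=\frac{25}4,\quad\Lambda_4=\frac{841}{100}.$$

For $H\ge2$ we have $\Lambda_H=2H+\sum_{j=2}^{H-1}1/\Lambda_j$, and hence $2H\le\Lambda_H\le2H+\frac12\ln H$. Our contributions are the following.

- **a)** With vanishing step sizes, the method converges globally on all MDPs of horizon $H$ exactly when $c\ge\lambda\Lambda_H$. The positive half needs no Fisher non-degeneracy and no coverage assumption.
- **b)** Every positive amount of momentum fails on some discounted MDP, and on some MDP with two actions. Small damping and large mini-batches do not remove the failure.
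- **c)** For $c\ge8\lambda H$, we prove upper and lower bounds on the cumulative error whose exponents are both of order $\lambda H^2/c$. The bound of momentum-free NPG is recovered, up to a constant, when $c\ge\lambda H^2$.

**Table 1.** Guarantees for NPG and for methods that precondition a recursive gradient estimate. The second and third rows concern sampled gradients and general policies. The other rows concern exact gradients and tabular softmax policies.

| Algorithm | Reference | Condition | Conclusion |
|---|---|---|---|
| NPG | Agarwal et al. (2021) | no momentum | global optimum |
| BGPO | Huang et al. (2022) | $F\succeq\nu I$ and $c\ge8L\lambda/\nu$ | stationary point |
| SRVR-NPG, NPG-HM | Liu et al. (2020), Feng et al. (2024) | $F\succeq\nu I$ | optimum up to approximation error |
| BGPO | Theorem 1 | $c\ge\lambda\Lambda_H$ | global optimum |
| BGPO | Theorem 2 | $c<\lambda\Lambda_H$ | can fail |

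## 2 Related Works

### 2.1 Natural Policy Gradient and Mirror Descent

Dimension-free rates for exact NPG are due to Agarwal et al. (2021). Xiao (2022) treats general policy mirror descent, and Barua and Khodadadian (2026) treat finite horizons. Our upper bounds use the log-probability potential from this line of work. Its other main ingredient, monotone policy improvement, is unavailable with momentum.

Sampling noise can make NPG commit to a suboptimal action (Chung et al., 2021; Mei et al., 2021). The failure studied here occurs without noise. Li et al. (2023) prove that vanilla softmax policy gradient can take exponential time. Our rate lower bound borrows their idea of a chain in which each state delays the next, but the source of the delay is different.

### 2.2 Momentum-Based Policy Gradient Methods

Ding et al. (2022), Fatkhullin et al. (2023) and Chen et al. (2024) analyze momentum without Fisher preconditioning. Liu et al. (2020) and Feng et al. (2024) apply the inverse Fisher matrix to recursive gradient estimates, and assume that this matrix is uniformly positive definite.

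Other methods apply momentum after preconditioning. Chelu and Precup (2024) do so with action values. Wang et al. (2026) average natural gradients in a KL-regularized bandit. They identify the ratio of step size to averaging weight, our $\lambda/c$, as the relevant parameter. In those methods the visitation probabilities cancel before any averaging takes place.

Ziyin et al. (2020) observed for Adam that dividing old momentum by a current preconditioner can be destabilizing. To our knowledge, the resulting threshold for NPG and its dependence on the horizon have not been determined before.

## 3 Preliminaries

### 3.1 Notations

We write $t^+=\max(t,0)$, $t^-=\max(-t,0)$ and $\operatorname{logit}p=\ln\frac p{1-p}$. The matrix $F^+$ is the Moore–Penrose pseudoinverse of $F$. A subscript $k$ on a quantity that depends on the policy refers to the $k$-th iterate.

### 3.2 Markov Decision Process

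An MDP is a tuple $\{\mathcal S,\mathcal A,P,r,\rho_0\}$ with finitely many states and actions, where $|\mathcal A|\ge2$. We allow $\sum_{s'}P(s'|s,a)\le1$, and the missing probability ends the episode. Every state is assumed reachable from $\rho_0$. We use two classes of MDPs.

- The MDP has *horizon at most $H$* if no episode has more than $H$ steps. The *depth* of a state is the latest step at which it can occur. Depth strictly increases along transitions.
- The MDP is *$\gamma$-discounted* if all row sums of $P$ are at most $\gamma<1$. This is the usual discounted model, with the discount absorbed into $P$.

The functions $V^\pi$ and $Q^\pi$ are expected total rewards, and $A^\pi=Q^\pi-V^\pi$. The objective is $J=\mathbb E_{s\sim\rho_0}V^\pi(s)$, and stars denote optimal values. Let $d^\pi(s)$ be the expected number of visits to $s$, and let $\mu^\pi(s,a)=d^\pi(s)\pi(a|s)$.

### 3.3 Policy Gradients

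We use softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. The policy gradient and the Fisher matrix are

$$\frac{\partial J}{\partial\theta(s,a)}=\mu(s,a)A(s,a),\qquad F(\theta)=\sum_{s,a}\mu(s,a)\,\nabla\ln\pi_\theta(a|s)\,\nabla\ln\pi_\theta(a|s)^T .$$

## 4 BGPO with the Fisher Mirror Map

With mirror maps $\psi_k(\theta)=\frac12\theta^TF(\theta_k)\theta$ and exact gradients, BGPO takes the following form. Our $\beta_k$ is called $\beta_{k+1}$ by Huang et al. (2022).

> **Algorithm 1.** Input: $\lambda,c>0$ and $\{\eta_k\}$. Set $\alpha_k=\lambda\eta_k$ and $\beta_k=c\eta_k$.
>
> Initialize $\theta_1=0$ and $u_1=-\nabla J(\theta_1)$. For $k=1,2,\dots$:
> 1. $\theta_{k+1}=\theta_k-\alpha_kF(\theta_k)^+u_k$;
> 2. $u_{k+1}=(1-\beta_k)u_k-\beta_k\nabla J(\theta_{k+1})$.

Throughout, $\kappa=\lambda/c$, so $\alpha_k=\kappa\beta_k$. We analyze the normalized momentum $z_k(s,a)=-u_k(s,a)/\mu_k(s,a)$.

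**Lemma 1.** *We have $\sum_a\pi_k(a|s)z_k(s,a)=0$, and*

$$\pi_{k+1}(a|s)=\pi_k(a|s)\,e^{\alpha_kz_k(s,a)}/Z_k(s)\quad\text{with a normalizer }Z_k(s)\ge1,\tag{1}$$

$$z_1=A_1,\qquad z_{k+1}=(1-\beta_k)\frac{\mu_k}{\mu_{k+1}}z_k+\beta_kA_{k+1}.\tag{2}$$

*Proof.* Each gradient sums to zero over the actions at a state, and so does $u_k$. The matrix $F$ is block diagonal with blocks $d(s)(\operatorname{diag}\pi-\pi\pi^T)$, whose kernels are the constant vectors. Thus $F(\theta_k)z_k=-u_k$, and $-F(\theta_k)^+u_k$ differs from $z_k$ by a constant at each state. This proves (1), with $Z_k\ge1$ by Jensen's inequality. Dividing step 2 by $-\mu_{k+1}$ gives (2). ∎

Lemma 1 shows a feedback loop. A negative $z_k$ lowers $\mu_k$, and the ratio $\mu_k/\mu_{k+1}$ then magnifies $z_k$. As intuition, take a rare action with advantage $-1$ and small steps. Then $x=-z$ follows $\dot x=\kappa x^2-x+1$, which blows up when $\kappa>1/4$. Earlier decisions in the episode can lower $\mu_k$ as well, and this is how the horizon enters.

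## 5 Convergence Analysis

We make two assumptions. All proofs are in Appendix A.

**Assumption 1.** $0\le Q^\pi\le1$ for every policy $\pi$.

**Assumption 2.** The sequence $\eta_k>0$ is nonincreasing, $\sum_k\eta_k=\infty$, and $c\eta_1<1$.

Assumption 1 fixes the reward scale and gives $|A^\pi|\le1$. Assumption 2 covers constant steps and the BGPO schedule $\eta_k=b/(m+k)^{1/2}$ with $m\ge(cb)^2$. We write $\beta_\infty=\lim_k\beta_k$ and measure the cumulative error by

$$\mathcal R=\max_s\sum_{k\ge1}\alpha_k\big(V^*(s)-V_k(s)\big).$$

### 5.1 Convergence at and above the Threshold

**Theorem 1.** *Let $H\ge2$, $\eta_k\to0$ and $c\ge\lambda\Lambda_H$. On every MDP of horizon at most $H$, we have $V_k\to V^*$ and $\mathcal R\le C$. The constant $C$ depends only on $H$, $|\mathcal A|$, $\lambda$, $c$ and $\{\eta_k\}$.*

**Remark 1.** BGPO outputs a uniformly random iterate among the first $K$. Its expected optimality gap is at most $\mathcal R/(K\alpha_K)$, which is $O(K^{-1/2})$ for the BGPO schedule. The bound does not depend on the number of states or on visitation probabilities.

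### 5.2 Failure below the Threshold

**Theorem 2.** *(i) Let $H\ge2$ and $c<(1-\beta_\infty)\lambda\Lambda_H$. There are an MDP of horizon $H$ with at most $H+1$ states and a number $\bar J<J^*=1$ such that $J_k\le\bar J$ for all $k$.*

*(ii) Let $H\ge3$ and $c<(1-\beta_\infty)\lambda\Lambda_{H-1}$. For every $\epsilon>0$ and $\gamma\in(0,1]$, there is an MDP of the same horizon and size, with row sums at most $\gamma$, such that $J^*\ge\gamma^2$ and $J_k\le\bar J\le\epsilon$ for all $k$.*

**Remark 2.** For vanishing steps $\beta_\infty=0$, so Theorems 1 and 2 settle every value of $c/\lambda$, including the boundary. The worst-case return falls from optimal to arbitrarily small within a window of width $\Lambda_H-\Lambda_{H-1}\le9/4$. Shrinking $\eta_k$ does not help.

These MDPs have two distinct actions per state, with many copies of each. Copies are not needed for failure as such.

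**Corollary 1.** *Fix any $\lambda$, $c$, $\{\eta_k\}$ and $\epsilon>0$.*

*(i) For every $\gamma\in(0,1)$, some $\gamma$-discounted MDP has $J^*\ge\gamma^2$ and $\sup_kJ_k\le\epsilon$.*

*(ii) Some finite-horizon MDP with $|\mathcal A|=2$ has $J^*=1$ and $\limsup_kJ_k\le\epsilon$.*

### 5.3 The Convergence Rate

**Theorem 3.** *Let $c\ge8\lambda H$. Every MDP of horizon at most $H$ satisfies*

$$\mathcal R\le3H\ln|\mathcal A|\,\exp(3\lambda H^2/c).$$

*Suppose also that $H\ge4$ and $c\eta_1\le1/2$. For every sufficiently large $|\mathcal A|$, some MDP of horizon at most $H$ satisfies*

$$\mathcal R\ge\tfrac14\ln|\mathcal A|\,\exp\big(\lambda H^2/(500c)\big).$$

**Remark 3.** Without momentum, the improvement inequality $\ln Z_k(s)\le\alpha_k(V_{k+1}(s)-V_k(s))$ of Agarwal et al. (2021) gives $\mathcal R\le H(\ln|\mathcal A|+\alpha_1)$. Theorem 3 recovers this order when $c\ge\lambda H^2$. At $c=8\lambda H$, the method converges but can be slower by a factor exponential in $H$.

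### 5.4 Damping and Sampling

**Theorem 4.** *Take an MDP and the number $\bar J$ constructed for Theorem 2.*

*(i) Replace $F^+$ by $(F+\nu I)^{-1}$. For every $\chi\in(0,1)$ and all sufficiently small $\nu>0$, we have $J_k\le\bar J$ for all $k\le\exp(\nu^{-\chi})$.*

*(ii) Keep $F^+$, assume $\inf_kk\eta_k>0$, and replace each gradient by a mini-batch REINFORCE estimate. The probability that $J_k\le\bar J$ for all $k$ tends to one as the fixed batch size tends to infinity.*

**Remark 4.** Without momentum, damped NPG reaches any given accuracy on these MDPs in a number of iterations that stays bounded as $\nu\to0$. This follows from Remark 3 and continuity in $\nu$. So the stall in (i) is caused by momentum. It is consistent with the theorem of Huang et al. (2022), whose condition $c\ge8L\lambda/\nu$ fails for small $\nu$.

## 6 Conclusion

For BGPO in the Fisher geometry, $c\ge\lambda\Lambda_H$ is the exact condition for global convergence with vanishing steps, and $\lambda H^2/c$ governs the worst-case rate. Our positive results are limited to exact gradients and tabular policies. The lower bound in Theorem 3 uses the worst start state and exponentially small value gaps. We do not know whether the same slowdown occurs for $J$ under the training distribution.

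## A Appendix

We begin with four lemmas.

**Lemma 2.** *If $v_k\ge0$ and $v_{k+1}\le(1-\epsilon\beta_k)v_k+\beta_kf_{k+1}$ for $k\ge j$, then*

$$\epsilon\sum_{k=j}^K\alpha_kv_k\le\kappa v_j+\sum_{k=j}^K\alpha_kf_{k+1}.$$

*Proof.* Sum $\epsilon\beta_kv_k\le v_k-v_{k+1}+\beta_kf_{k+1}$ and multiply by $\kappa$. ∎

**Lemma 3.** *Suppose $M_1,\dots,M_n>0$ satisfy $M_h(1-y_h)\ge1$, where $y_h=\kappa(M_1+\dots+M_h)$. In any finite-horizon MDP and for every $k$, the following hold.*

*(a) If $s$ has depth $h\le n$, then $|z_k(s,a)|\le M_h$ and*

$$1-\beta_k(1+y_h)\le(1-\beta_k)\frac{\mu_k(s,a)}{\mu_{k+1}(s,a)}\le1-\beta_k(1-y_h).\tag{3}$$

*(b) If $s$ has depth at most $n+1$, then $\varphi_k(s):=(1-\beta_k)d_k(s)/d_{k+1}(s)$ obeys the bounds in (3) with $y_n$ in place of $y_h$.*

*Proof.* We have $|z_1|\le1\le M_h$. Assume the bounds on $z_k$ hold at all depths up to $n$. At depth $j\le n$, Hoeffding's lemma gives $0\le\ln Z_k\le\alpha_k^2M_j^2/2$. Hence

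$$-\alpha_kM_j\le\ln(\pi_k/\pi_{k+1})\le\alpha_kM_j+\alpha_k^2M_j^2/2 .$$

The number $\mu(s,a)$ is a sum over paths, and each path has at most one policy factor from each depth $j\le h$. With $t=\beta_ky_h<1$, it follows that

$$1-t\le e^{-t}\le\mu_k/\mu_{k+1}\le e^{t+t^2/2}\le1/(1-t).$$

This gives (3), because $(1-\beta_k)(1-t)\ge1-\beta_k-t$ and

$$\frac{1-\beta_k}{1-t}=1-\frac{\beta_k(1-y_h)}{1-t}\le1-\beta_k(1-y_h).$$

The same argument applied to $d(s)$ gives (b). Finally, (2) and (3) give $|z_{k+1}|\le(1-\beta_k(1-y_h))M_h+\beta_k\le M_h$, which completes the induction. ∎

For the next lemma, put $y=y_n$ and $W=\max_hM_h$, so that $\kappa W\le y<1$. Fix $K$ and an optimal action $a^*$ at each state. With $\alpha_0=\kappa$ and $\delta_k=V^*-V_k$, define

$$R(s)=\sum_{k=0}^K\alpha_k\delta_{k+1}(s),\qquad R'(s)=\sum_{s'}P(s'|s,a^*)R(s'),\qquad E_k(s)=\sum_a\pi_k(a|s)|z_k(s,a)|.$$

Since $\alpha_k$ is nonincreasing for $k\ge0$, a bound on $R$ that is uniform in $s$ and $K$ also bounds $\mathcal R$.

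**Lemma 4.** *Assume the hypothesis of Lemma 3. At depth at most $n+1$,*

$$(1-y)\sum_{k=1}^K\alpha_kE_k(s)\le2R(s).\tag{4}$$

*At depth at most $n$,*

$$R(s)\le\frac{1+y}{1-y}R'(s)+\kappa W+(1+y)\Big(\ln|\mathcal A|+\sum_{k=1}^K\ln Z_k(s)\Big).\tag{5}$$

*Proof.* Equation (2) can be written as

$$\pi_{k+1}z_{k+1}=\varphi_k\pi_kz_k+\beta_k\pi_{k+1}A_{k+1}.\tag{6}$$

Also $\sum_a\pi_k|A_k|=2\sum_a\pi_kA_k^+\le2\delta_k(s)$. Lemmas 2 and 3(b) now give (4).

For (5), abbreviate $z_k=z_k(s,a^*)$ and $A_k=A_k(s,a^*)$. Then

$$A_k=\delta_k(s)-\sum_{s'}P(s'|s,a^*)\delta_k(s').$$

Write the coefficient of $z_k$ in (2) as $1-\beta_k\omega_k$. Summing (2), and separately summing the logarithm of (1), gives

$$R(s)-R'(s)=\kappa z_{K+1}+\sum_{k=1}^K\alpha_k\omega_kz_k,\qquad\sum_{k=1}^K\alpha_kz_k\le\ln|\mathcal A|+\sum_{k=1}^K\ln Z_k(s).\tag{7}$$

Both relations hold at every depth. At depth at most $n$, (3) gives $|\omega_k-1|\le y$. Therefore

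$$\omega_kz_k\le(1+y)z_k+2yz_k^-,\qquad z_{k+1}^-\le(1-\beta_k(1-y))z_k^-+\beta_kA_{k+1}^-.$$

Since $A_k^-\le\sum_{s'}P(s'|s,a^*)\delta_k(s')$, Lemma 2 gives $(1-y)\sum_{k=1}^K\alpha_kz_k^-\le R'(s)$. Substitution in (7) proves (5). ∎

We also use $e^t-1-t\le\min(t^2,|t|)$ for $t\le1$. Whenever $\alpha_kz_k(s,\cdot)\le1$, it yields

$$\ln Z_k(s)\le\sum_a\pi_k(a|s)\min\big(\alpha_k^2z_k(s,a)^2,\ \alpha_k|z_k(s,a)|\big).\tag{8}$$

In our lower bounds, every action is a copy of either *stop* or *go*. Stop ends the episode, and unspecified rewards are zero. Copies remain symmetric under Algorithm 1. At a given state, let $p_k$ be the total probability of go, and write

$$x_k=-z_k(s,\text{go}),\qquad A_k=A_k(s,\text{go})=(1-p_k)\big(Q_k(\text{go})-Q_k(\text{stop})\big).$$

Lemma 1 becomes

$$\operatorname{logit}p_{k+1}=\operatorname{logit}p_k-\frac{\alpha_kx_k}{1-p_k},\qquad p_{k+1}\le e^{-\alpha_kx_k}p_k,\tag{9}$$

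$$x_1=-A_1,\qquad x_{k+1}=(1-\beta_k)\frac{d_kp_k}{d_{k+1}p_{k+1}}x_k-\beta_kA_{k+1}.\tag{10}$$

**Lemma 5.** *Let $\Gamma=1+1/(1-\beta_1)$. At a stop–go state the following hold.*

*(a) If $A_k\le0$ for all $k$, then $p_k$ is nonincreasing.*

*(b) If $A_k\ge0$ for all $k$, then $p_k$ is nondecreasing. If also $d_k$ is nondecreasing and $A_k\le\bar A$, then $p_{k+1}\le e^{\alpha_k\bar A}p_k$.*

*(c) Suppose $d_{k+1}\le e^{D\alpha_k}d_k$ for all $k$, where $D\ge0$, and $x_j\ge D+1+\Gamma/\kappa$. Then for all $k\ge j$,*

$$x_{k+1}\ge x_k\exp\{\alpha_k(x_k-D-\Gamma/\kappa)\}.$$

*In particular, from time $j$ on, $x_k$ increases to infinity and $p_k$ decreases to zero.*

*Proof.* In (a) and (b), equation (10) preserves the sign of $x_k$, and (9) gives the monotonicity. For the second claim of (b), the ratio in (10) is at most one, so $-x_k\le\bar A$ by induction.

For (c), note that $1-\beta_k\ge e^{-(\Gamma-1)\beta_k}$. Put $t=\alpha_k(x_k-D-\Gamma/\kappa)$, which is at least $\alpha_k$ by induction. Then (9) and (10) give $x_{k+1}\ge e^{t+\beta_k}x_k-\beta_k\ge e^tx_k$. ∎

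### A.1 Proof of Theorem 1

**Step 1: the constants.** The map $\Phi(t)=t+1/t$ is increasing on $[1,\infty)$ and satisfies $\Phi(\sqrt{\Lambda_j})=\sqrt{\Lambda_{j+1}}$. Let $n=H-1$ and $t_0=\kappa^{-1/2}\ge\sqrt{\Lambda_H}$. For $h=1,\dots,n$, we can solve $\Phi(t_h)=t_{h-1}$ with $t_h\ge\sqrt{\Lambda_{H-h}}$.

Set $M_h=1/(\sqrt\kappa\,t_h)$. Then $y_h=\sqrt\kappa(t_0-t_h)=1-\sqrt\kappa\,t_h$, so $M_h(1-y_h)=1$. Lemmas 3 and 4 apply, with $W=1/(1-y)$. At every state,

$$1-2\beta_k\le\varphi_k\le1-\beta_k/W.\tag{11}$$

It remains to handle depth $H$, where $z_k$ may be unbounded below.

**Step 2: upper bounds at depth $H$.** By (1) and (6),

$$z_{k+1}=\varphi_kZ_ke^{-\alpha_kz_k}z_k+\beta_kA_{k+1}.\tag{12}$$

Suppose $z_k(s,\cdot)\le W$. Then $Z_k\le e^{\alpha_kW}$. The function $te^{-\alpha_kt}$ is increasing on $(-\infty,W]$, because $\alpha_kW<1$. Hence $Z_ke^{-\alpha_kz_k}z_k\le W$, and (11) gives $z_{k+1}\le W$. By induction, $z_k\le W$ and $\ln Z_k\le1$ at all states and times.

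At depth $H$ we have $R'(s)=0$ and $A_k(s,a^*)\ge0$, so $z_k(s,a^*)\ge0$. Moreover $1-\beta_k\omega_k\ge\varphi_ke^{-\alpha_kW}\ge1-3\beta_k$, so $\omega_k\le3$. Using (7) at depth $H$ and (5) elsewhere, every state satisfies

$$R(s)\le2WR'(s)+1+3\ln|\mathcal A|+3\sum_{k=1}^K\ln Z_k(s).\tag{13}$$

**Step 3: actions with very negative momentum.** Let $B=6/\kappa\ge W$, and choose $k_0$ with $\beta_{k_0}\le1/(72W)$. Suppose that $j\ge k_0$ is the first such time with $z_j(s,a)<-B$. If $k\ge j$ and $z_k\le-B$, then (11) and (12) give

$$z_{k+1}\le-(1-2\beta_k)(1+6\beta_k)B+\beta_k\le-B.$$

So $z_k\le-B$ for all $k\ge j$. By (1), $B\alpha_k\pi_{k+1}\le\pi_k-\pi_{k+1}$ for this action, and thus $\sum_{k\ge j}\alpha_k\pi_{k+1}\le1/B$.

By (6), the sequence $v_k=\pi_k|z_k|$ satisfies $v_{k+1}\le(1-\beta_k/W)v_k+\beta_k\pi_{k+1}$ for all $k$. In particular $v_k\le W$. Lemma 2 gives

$$\sum_{k\ge j}\alpha_kv_k\le W(\kappa W+1/B)\le2W.$$

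**Step 4: conclusion.** For $k\ge k_0$, use the quadratic term in (8) when $z_k\ge-B$ and the linear term otherwise. By (4) and Step 3,

$$\sum_{k=1}^K\ln Z_k(s)\le k_0+2W|\mathcal A|+2WB\alpha_{k_0}R(s)\le k_0+2W|\mathcal A|+R(s)/6 .$$

Then (13) gives

$$R(s)\le4WR'(s)+2+6\ln|\mathcal A|+6k_0+12W|\mathcal A|.$$

Backward induction on depth yields $\mathcal R\le C$.

Finally, $\pi_{k+1}\le e^{\alpha_kW}\pi_k$ implies $\|\pi_{k+1}(\cdot|s)-\pi_k(\cdot|s)\|_1\le4W\alpha_k$. The performance difference identity then gives $\|V_{k+1}-V_k\|_\infty\le4HW\alpha_k$. So $\delta_j(s)\ge\epsilon$ forces $\sum_{k\ge j}\alpha_k\delta_k(s)\ge\epsilon^2/(16HW)$. These tails tend to zero, and hence $\delta_k\to0$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

**Step 1: the MDP.** Let $n=H-1$, $\bar r\in(0,1)$ and $\zeta=1/N\le\gamma$ for a large integer $N$. In part (i), take $\gamma=1$.

| State | Reward of stop | Effect of go | Fraction of go actions |
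|---|---|---|---|
| $s_h$, $1\le h<n$ | $1$ | to $s_{h+1}$ with probability $\zeta$ | $\zeta$ |
| $s_n$ | $\bar r$ | to $s_{n+1}$ with probability $\gamma$ | $\zeta$ |
| $s_{n+1}$ | $0$ | reward $1$, episode ends | $\zeta$ |
| $s_0$ | $0$ | to $s_n$ with probability $\gamma$ | $\zeta^{2n}$ |

There are $N^{2n}$ actions. If $n\ge2$, an episode starts at $s_1$ with probability $\zeta$ and at $s_0$ otherwise. If $n=1$, we delete $s_0$ and start at $s_1$. Then

$$\gamma^2\le J^*\le1,\qquad J_k\le\zeta+\bar r+p_k(s_n).\tag{14}$$

For $n=1$ we have $d_k(s_n)=1$. Otherwise

$$d_k(s_n)=\zeta\prod_{h=1}^{n-1}\zeta p_k(s_h)+(1-\zeta)\gamma p_k(s_0).\tag{15}$$

Lemma 5(a) applies at $s_1,\dots,s_{n-1}$, and Lemma 5(b) applies at $s_0$. Thus $d_{k+1}(s_n)\le e^{\alpha_k}d_k(s_n)$ and $\inf_kd_k(s_n)>0$.

**Step 2: the limit $\zeta\to0$ at fixed $k$.** We show by induction on $k$ that at every state, $x_k$ has a finite limit and $p_k/p_1$ has a finite positive limit. If this holds at time $k$, then (9) gives $p_{k+1}/p_k\to\exp(-\alpha_k\lim x_k)$. At times $k$ and $k+1$, the two terms in (15) have orders $\zeta^{2n-1}$ and $\zeta^{2n}$, so the second is negligible. Thus all ratios and advantages in (10) converge, which completes the induction.

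Put $r_h=1$ for $h<n$ and $r_n=\bar r$. For $1\le h\le n$ we have $A_k(s_h,\text{go})\to-r_h$. The limits $\xi_{h,k}=\lim x_k(s_h)$ therefore satisfy

$$\xi_{h,1}=r_h,\qquad\xi_{h,k+1}=(1-\beta_k)\exp\Big(\alpha_k\sum_{j=1}^h\xi_{j,k}\Big)\xi_{h,k}+\beta_kr_h .$$

In particular $\xi_{h,k}\ge r_h$, and

$$\xi_{h,k+1}\ge\xi_{h,k}+\beta_k\Big[r_h-\xi_{h,k}\Big(1-(1-\beta_k)\kappa\sum_{j=1}^h\xi_{j,k}\Big)\Big].\tag{16}$$

The right side of (16) is increasing in each $\xi_{j,k}$.

**Step 3: the limit system diverges.** Let $\kappa'=(1-\beta_\infty)\kappa$ and $\ell_h=\liminf_k\xi_{h,k}$. We claim that if $\ell_h<\infty$, then

$$\ell_h\Big(1-\kappa'\sum_{j=1}^h\ell_j\Big)\ge r_h.\tag{17}$$

Suppose not, allowing the left side to be $-\infty$. Then for some $\epsilon'>0$ and all large $k$, the bracket in (16) is at least $\epsilon'$ whenever $\xi_{h,k}$ is replaced by a value within $\epsilon'$ of $\ell_h$. Since $\sum\beta_k=\infty$, the sequence climbs above $\ell_h+\epsilon'$. By monotonicity it stays there, which contradicts the definition of $\ell_h$.

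Now suppose $\ell_n<\infty$. By (17), every $\ell_h$ is finite and satisfies (17). The numbers $t_h=(1-\kappa'\sum_{j\le h}\ell_j)/\sqrt{\kappa'}$ are positive, and

$$t_{h-1}\ge t_h+r_h/t_h,\qquad t_0^2=1/\kappa'.$$

In part (i), we get $t_{n-1}\ge2\sqrt{\bar r}$. For $\bar r\ge1/4$, this gives $t_0\ge\Phi^{\circ(n-1)}(2\sqrt{\bar r})$, and the right side tends to $\sqrt{\Lambda_H}$ as $\bar r\to1$. Since $t_0^2<\Lambda_H$, fixing $\bar r$ close enough to one gives a contradiction.

In part (ii), we get $t_{n-2}\ge2$ for every $\bar r$. Hence $t_0\ge\Phi^{\circ(n-2)}(2)=\sqrt{\Lambda_{H-1}}$, again a contradiction. Here we fix any $\bar r<\epsilon$.

In both cases, $\xi_{n,k}\to\infty$.

**Step 4: return to $\zeta>0$.** Choose $j$ with $\xi_{n,j}>2+\Gamma/\kappa$. For small $\zeta$, we have $x_k(s_n)>0$ for $k\le j$ and $x_j(s_n)>2+\Gamma/\kappa$. Lemma 5(c) with $D=1$ shows that $x_k(s_n)$ stays positive and tends to infinity. Thus $p_k(s_n)\le\zeta$ for all $k$. By (14), Theorem 2 holds with $\bar J=\bar r+2\zeta$ once $\zeta$ is small enough. ∎

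**Proof of Corollary 1.** Part (i) follows from Theorem 2(ii), since $\Lambda_H\to\infty$ and $\beta_\infty<1$.

For (ii), let $\bar r=\min(\epsilon,1)/2$, and use one copy of each action. A *lock* is a chain of states in which stop pays zero and go surely moves on. Build the MDP as follows.

- At $s_h$ for $1\le h<n$, stop pays $1$ and go reaches $s_{h+1}$ with probability $1/2$.
- At $s_n$, stop pays $\bar r$. Go enters a lock of length $\lceil\log_2(2/\bar r)\rceil$ whose last go pays $1$.
- An episode starts at $s_1$ with probability $\bar r$. Otherwise it starts in a lock of length $3n$ that leads to $s_n$.

Then $J^*=1$ and $J_k\le2\bar r+p_k(s_n)$. Initially $x_1(s_n)\ge\bar r/4$, and $x_1(s_h)\ge1/4$ for $h<n$. The initial advantages of go along the starting lock sum to at most one. By (9),

$$d_1(s_n)\ge\bar r4^{1-n},\qquad d_2(s_n)\le\bar r4^{1-n}e^{-\alpha_1(n-1)/4}+e^{\alpha_1}8^{-n}.$$

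So (10) shows that $x_2(s_n)$ grows exponentially with $n$. Lemma 5(a) and (b) give $d_{k+1}(s_n)\le e^{3n\alpha_k}d_k(s_n)$. For large $n$, Lemma 5(c) applies with $D=3n$ and $j=2$, and $p_k(s_n)\to0$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Since $\kappa H\le1/8$, Lemma 3 applies with $n=H$, $M_h=6/5$ and $y=6\kappa H/5\le3/20$. By (8) and (4),

$$(1+y)\sum_{k=1}^K\ln Z_k(s)\le\frac{2(1+y)\kappa W}{1-y}R(s)\le\frac{0.41}HR(s).$$

Also $(1+y)/(1-y)\le e^{3\kappa H}$ and $\kappa W+(1+y)\ln|\mathcal A|\le1.4\ln|\mathcal A|$. Thus (5) gives

$$(1-0.41/H)R(s)\le e^{3\kappa H}R'(s)+1.4\ln|\mathcal A|.$$

Iterating over the $H$ depths and using $(1-0.41/H)^H\ge0.59$ proves the upper bound.

**Lower bound, Step 1: the MDP.** Let $n=\lfloor H/2\rfloor$, $\sigma=\kappa n/8$, $N=|\mathcal A|$ and $\epsilon=N^{-1/2}$. Take $N\ge e^6$ large enough that $(1+\sigma)(1-3\epsilon)\ge1+\sigma/2$. Every state has exactly one go action. Put $\Delta_i=2^{-i}$.

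- At $s_1,\dots,s_n$, stop pays $1$. For $h<n$, go reaches $s_{h+1}$ with probability $\zeta$. At $s_n$, go reaches $q_i$ with probability $\zeta^i$ for $2\le i\le n$.
- At $q_i$ for $1\le i\le n$, stop pays $1-\Delta_i$. Go moves to $q_{i-1}$ if $i\ge2$. At $q_1$, go pays $1$ and ends the episode.
- The initial distribution has $\rho_0(q_i)=g_i\zeta^{n-1+i}$ and puts the remaining mass on $s_1$. The constants $g_i>0$ are chosen below.

Then $\delta_k(q_i)\ge(1-p_k(q_i))\Delta_i$.

Let $\zeta\to0$ at fixed $k$. With $G_k=\prod_hp_k(s_h)$, we have

$$d_k(q_1)=\zeta^n(g_1+o(1)),\qquad d_k(q_i)=\zeta^{n-1+i}(G_k+g_i+o(1))\quad(i\ge2).$$

Only ratios of visitation probabilities enter (10). By induction on $k$, the iterates therefore converge to those of a limit system. In it, $d_k(q_1)$ is constant and $d_k(q_i)$ is proportional to $G_k+g_i$ for $i\ge2$. We work in this system, which inherits $|x_k|\le6/5$ from Lemma 3.

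In the limit, $A_k(s_h,\text{go})=-(1-p_k(s_h))$, so $G_k$ does not depend on the $g_i$. By (10) and induction, $x_k(s_h)\ge1/2$. Hence $G_{k+1}\le e^{-n\alpha_k/2}G_k$, and

$$G_k-G_{k+1}\ge\tfrac n2\alpha_kG_{k+1}.\tag{18}$$

Let $\tau_k=\sum_{l=1}^{k-1}\alpha_l$ and $T_i=(2+\sigma/2)^{i-1}\ln N$. Let $k_i$ be the last $k$ with $\tau_k\le T_i$. Choose $g_1=1$ and $g_i=G_{k_{i-1}}$ for $i\ge2$.

**Step 2: $p_k(q_i)\le\epsilon$ for all $k\le k_i$.** For $i=1$, Lemma 5(b) with $\bar A=1/2$ gives $p_k\le e^{\tau_k/2}/N\le\epsilon$. Assume the claim for $i-1$, and work at $q_i$ with $j=k_{i-1}$.

For $k\le j$, we have $Q_k(\text{go})-Q_k(\text{stop})\le-(1-2\epsilon)\Delta_i$. So $x_k>0$, $p_k\le1/N$ and $A_k\le-(1-3\epsilon)\Delta_i$. For $k<j$ we have $G_{k+1}\ge g_i$, and (18) gives $d_k/d_{k+1}\ge1+n\alpha_k/4$. Since $\beta_k\le1/2$, equation (10) yields

$$x_{k+1}\ge\big(1-(1-\sigma)\beta_k\big)x_k+\beta_k(1-3\epsilon)\Delta_i.$$

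Summing over $k<j$ and using $\kappa x_j/(1-\sigma)\le1$ gives

$$\sum_{k<j}\alpha_kx_k\ge(1+\sigma/2)\Delta_i\tau_j-1.\tag{19}$$

For $k\ge j$, put $v_k=(G_k+g_i)x_k^-$, so that $v_j=0$. We always have $A_k\le\Delta_i$, and $x_k<0$ implies $p_{k+1}\ge p_k$. Therefore

$$v_{k+1}\le(1-\beta_k)v_k+\beta_k\Delta_i(G_{k+1}+g_i).$$

By (18), $\sum_{k\ge j}\alpha_kG_{k+1}\le2g_i/n$. Lemma 2 then gives

$$\sum_{k=j}^{K-1}\alpha_kx_k^-\le\Delta_i(\tau_K-\tau_j)+1.\tag{20}$$

Let $j\le K\le k_i$. Combining (9), (19) and (20), and using $\tau_j\ge T_{i-1}-1$ and $\Delta_i\le1/4$,

$$\ln p_K\le-\ln N+2+\Delta_i\big(\tau_K-(2+\sigma/2)\tau_j\big)\le3-\ln N\le\ln\epsilon .$$

**Step 3: the cumulative error.** By Step 2,

$$\sum_{k\le k_n}\alpha_k\delta_k(q_n)\ge(1-\epsilon)2^{-n}T_n=\frac{1-\epsilon}2\Big(1+\frac{\kappa n}{32}\Big)^{n-1}\ln N.$$

We have $\ln(1+\kappa n/32)\ge\kappa n/33$, and $n(n-1)\ge2H^2/25$ for $H\ge4$. So the sum strictly exceeds $\frac14e^{\kappa H^2/500}\ln N$. It involves finitely many iterates, and the inequality therefore persists for small $\zeta>0$. ∎

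### A.4 Proof of Theorem 4

All quantities below refer to the state $s_n$ of Section A.2. By (14), it suffices to keep $p_k\le\zeta$. In the exact undamped run, $x_k>0$, $x_k\to\infty$ and $\inf_kd_k>0$.

**(i) Damping.** Let $\mathbf e$ be the uniform distribution on the go actions minus the uniform distribution on the stop actions. The block of $u_k$ has the form $U_k\mathbf e$, and $F\mathbf e=d_kp_k(1-p_k)\|\mathbf e\|^2\mathbf e$. Put $w_k=p_k/(1-p_k)$ and $\nu'=\nu/\|\mathbf e\|^2$. Then

$$\ln w_{k+1}=\ln w_k-\frac{\alpha_kU_k}{d_kp_k(1-p_k)+\nu'},\qquad U_{k+1}\ge(1-\beta_k)U_k-\beta_kw_{k+1}.\tag{21}$$

Fix $\epsilon\in(0,1-\chi)$. Let $\Gamma'=4/(1-\beta_1)$ and $B=\max\{\Gamma',\Gamma'/(\kappa\epsilon)\}$. If $U_k\ge B(w_k+\nu')$, then (21) gives

$$w_{k+1}\le e^{-\Gamma'\beta_k/\epsilon}w_k,\qquad U_{k+1}\ge(1-\beta_k-\beta_k/B)U_k\ge e^{-\Gamma'\beta_k}U_k.\tag{22}$$

In the undamped run, $U_k/w_k=d_k(1-p_k)x_k\to\infty$. Choose $j$ with $U_j>2Bw_j$. Every $u_k$ lies in the subspace of vectors that sum to zero at each state, where $F$ is positive definite. So the first $j$ damped iterates converge to the undamped ones as $\nu\to0$. For small $\nu$, the damped run thus has $U_k>0$ for $k\le j$, $U_j>2Bw_j$ and $U_j\ge\bar U$, with $\bar U>0$ independent of $\nu$.

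Let $b_k=\sum_{l=j}^{k-1}\beta_l$ and $b^*=(\epsilon/\Gamma')\ln(1/\nu')$. For small $\nu$, induction with (22) shows that as long as $b_k\le b^*+3$,

$$U_k\ge\bar Ue^{-\Gamma'b_k}\ge\bar Ue^{-3\Gamma'}(\nu')^\epsilon\ge2B\nu',\qquad U_k\ge2Bw_k,\qquad w_k\le e^{-\Gamma'b_k/\epsilon}.$$

The iterations with $b^*\le b_k\le b^*+3$ have $w_k\le\nu'$, and their weights $\beta_k$ sum to at least $2$. By (21), the next iterate has $U_k>0$ and $w_k\le e^{-\Omega}$, where

$$\Omega=\kappa\bar Ue^{-3\Gamma'}(\nu')^{\epsilon-1}.$$

Up to this time, $p_k$ has only decreased.

From then on, while $w_k\le e^{1-\Omega}$, (21) gives $U_k\ge-e^{1-\Omega}$. So $\ln w_k$ rises by at most $\kappa e^{1-\Omega}/\nu'$ per iteration. Hence $w_k\le e^{1-\Omega}\le\zeta$ for at least $\lfloor\nu'e^{\Omega-1}/\kappa\rfloor$ further iterations. This exceeds $\exp(\nu^{-\chi})$ for small $\nu$.

**(ii) Sampling.** REINFORCE estimates $\hat g_k$ also sum to zero at each state, so (1) remains valid. Returns lie in $[0,1]$, and $s_n$ is visited at most once. Conditionally on the past, therefore, $\mathbb E|\hat g_k(s_n,a)|\le2\pi_k(a|s_n)$.

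Fix $\epsilon>0$ and let $C=8|\mathcal A|/\epsilon$. By Markov's inequality and a union bound, with probability at least $1-\epsilon/2$,

$$|\hat g_k(s_n,a)|\le Ck^2\pi_k(a|s_n)\quad\text{for all }k\text{ and }a.$$

For a go action $a$, let $X_k=u_k(s_n,a)/\pi_k(a|s_n)$. If $X_k\ge0$, then (1) and $d_k\le1$ give $\pi_{k+1}\le e^{-\alpha_kX_k}\pi_k$. On the event above it follows that

$$X_{k+1}\ge(1-\beta_1)e^{\alpha_kX_k}X_k-C(k+1)^2.$$

For all large $k$, we have $(1-\beta_1)e^{C\alpha_kk^2}\ge8$. For such $k$, the inequality $X_k\ge Ck^2$ implies $X_{k+1}\ge C(k+1)^2$.

In the exact run, Lemma 5(c) and $\inf_kk\alpha_k>0$ give $\ln(x_{k+1}/x_k)\ge3/k$ eventually. So $X_k=d_kx_k$ exceeds $Ck^2$ at some time $j$ beyond which the implication above holds. As the batch size grows, the first $j$ sampled iterates converge in probability to the exact ones. For large batches, with probability at least $1-\epsilon/2$, every go action thus has $X_k>0$ for $k\le j$ and $X_j>Cj^2$.

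On the intersection of the two events, $X_k>0$ for all $k$ and all go actions. Hence $p_k\le\zeta$ for all $k$ with probability at least $1-\epsilon$. ∎
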